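# Exact calibration and consistency conditions for robust classification with a reject option

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a reject option may abstain at a fixed cost. We determine which surrogate losses are valid for this task when the inputs are adversarially perturbed. A characterization of pseudo-calibration was recently stated for generalized linear models. We show that no loss satisfies its conditions, although calibrated losses exist. We replace it with a characterization of both uniform calibration and pseudo-calibration, which needs no regularity of the loss and also covers neural networks. It shows exactly when a calibrated margin-based loss exists, provides smooth ones, and rules out the candidate proposed in that work. We then characterize the supremum-based surrogates that are consistent over all measurable classifiers. Each of them satisfies a linear excess risk bound, and we compute its best constant.

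## 1 Introduction and Motivation

Abstention [5] and robustness to perturbed inputs are two ways of making a classifier more reliable. The loss that combines them is discontinuous, so training relies on a surrogate. The surrogate is consistent if minimizing its risk also minimizes the target risk, and calibrated if the same holds at each input separately [15].

Without rejection, adversarial calibration was studied for linear classifiers in [3], and for generalized linear models and shallow networks in [1, 2]. For supremum-based surrogates over all measurable functions, [11] ruled out convex losses, and [7] characterized consistency among continuous non-increasing losses. Later, [6] proved linear excess risk bounds with constants optimal up to a factor of two.

Calibration with both perturbations and rejection was first considered in [13], for linear classifiers. That paper observed that the minimizer of the conditional risk must jump over the non-robust scores. The closest work to ours is [4]. It states a characterization of pseudo-calibration for generalized linear models, excludes continuous quasi-concave even losses, and asks for which parameters a shifted double sigmoid loss is calibrated. In both [13] and [4], the proposed surrogates are supported by numerical evidence only, and consistency is left open.

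This paper corrects and strengthens the main theorem of [4]. We characterize uniform calibration, as well as its pseudo version, on a larger family of hypothesis sets (Theorem 2.5). For a non-increasing loss $\phi$ and rejection cost $c$, the answer depends only on
$$\psi(t)=(1-c)\phi(t)+c\phi(-t).$$
This function must have two equally deep minima, one at rejecting scores and one at predicting scores, with a barrier between them. The height of the barrier gives the optimal linear calibration bound (Theorem 2.6). A condition of the same form characterizes consistency of supremum-based surrogates, with neither continuity nor monotonicity assumed, and again gives the optimal constant (Theorem 2.10).

## 2 Problem setup and main results

### 2.1 Problem setup

Let $\mathcal X=B_2(0,1)\subset\mathbb R^d$ and $\mathcal Y=\{-1,1\}$, where $B_2(x,r)$ is the closed Euclidean ball. Fix a cost $c\in(0,\frac12)$, a threshold $\rho>0$ and a budget $\gamma>0$. A classifier is a real Borel function $f$ on $\mathcal X'=B_2(0,1+\gamma)$, and it rejects where $|f|\le\rho$. The set of all classifiers is $\mathcal H_{\rm all}$. The adversarial reject option loss is
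$$\ell_\rho^\gamma(f,x,y)=\sup_{x'\in B_2(x,\gamma)}\lambda(yf(x')),\qquad \lambda(t)=(1-c)\mathbb 1_{t<-\rho}+c\,\mathbb 1_{t\le\rho}.$$

A Borel function $\phi:\mathbb R\to[0,\infty)$ defines the *margin-based* loss $\phi(yf(x))$, also denoted by $\phi$. It also defines the *supremum-based* loss
$$\phi^\gamma(f,x,y)=\sup_{x'\in B_2(x,\gamma)}\phi(yf(x')).$$
These suprema are universally measurable [8, 11], so their expectations are defined.

For a loss $\ell$, a hypothesis set $\mathcal H$ and a distribution $P$ on $\mathcal X\times\mathcal Y$, let $R_\ell(f)=\mathbb E_P\,\ell(f,x,y)$ and $R^\star_{\mathcal H,\ell}=\inf_{f\in\mathcal H}R_\ell(f)$. The conditional risk and its excess are
$$C_\ell(f,x,\eta)=\eta\,\ell(f,x,1)+(1-\eta)\,\ell(f,x,-1),\qquad \Delta C_\ell(f,x,\eta)=C_\ell(f,x,\eta)-\inf_{f'\in\mathcal H}C_\ell(f',x,\eta).$$

**Definition 2.1** (Consistency). *A loss $\ell$ is $\mathcal H$-consistent if, for every $P$ and every sequence $f_n\in\mathcal H$, the convergence $R_\ell(f_n)\to R^\star_{\mathcal H,\ell}$ implies $R_{\ell^\gamma_\rho}(f_n)\to R^\star_{\mathcal H,\ell^\gamma_\rho}$.*

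**Definition 2.2** (Calibration [15, 3, 1]). *A loss $\ell$ is uniformly $\mathcal H$-calibrated if for each $\epsilon>0$ there is $\delta>0$ such that $\Delta C_\ell<\delta$ implies $\Delta C_{\ell_\rho^\gamma}<\epsilon$ throughout $\mathcal H\times\mathcal X\times[0,1]$. It is uniformly pseudo-$\mathcal H$-calibrated if this holds when the infimum in both excess risks is also taken over the input.*

Our calibration results concern hypothesis sets of the form
$$\mathcal H=\{h+b:\ h\in\mathcal F,\ |b|\le G\},\tag{1}$$
where $\mathcal F$ is a nonempty compact subset of $C(\mathcal X')$ and $\|h\|_\infty<G-\rho$ for all $h\in\mathcal F$. Define
$$A_y(x)=\max_{f\in\mathcal H,\ x'\in B_2(x,\gamma)}y\,(f(x)-f(x')),\qquad L_y(x)=\max_{f\in\mathcal H}\,yf(x),$$
$$M=\max_{x,y}A_y(x),\qquad L=\max_{x,y}L_y(x),\qquad K=\min_{x,y}L_y(x),\qquad \hat K=\min_y\max_xL_y(x).$$
Thus $M$ is the largest change of score that the adversary can cause, and every score in $[-K,K]$ is available at every input.

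**Definition 2.3** (Admissible set). *The set (1) is admissible if $M>0$ and, at some $x$ with $\max_yA_y(x)=M$, some $f\in\mathcal H$ rejects all of $B_2(x,\gamma)$.*

The second requirement is automatic if $M\le\rho$ or if $\mathcal F$ contains a constant function.

Consider the generalized linear class $\mathcal H_g$, for which $\mathcal F=\{x\mapsto g(w\cdot x):\|w\|=1\}$. Here $g$ is continuous, non-decreasing and not constant on $[-1-\gamma,1+\gamma]$. The bound on $\|h\|_\infty$ is then the assumption on $G$ made in [4]. With $\underline m=\max_{|\alpha|\le1}(g(\alpha)-g(\alpha-\gamma))$ and $\overline m=\min_{|\alpha|\le1}(g(\alpha)-g(\alpha+\gamma))$, we have
$$M=\max(\underline m,-\overline m),\qquad K=G-|g(0)|,$$
$$\hat K=G+\min(g(1),-g(-1)),\qquad L=G+\max(g(1),-g(-1)).$$
The other assumption of [4], namely $2\rho\ge\underline m-\overline m$, implies admissibility. For $d\ge2$ it is enough that $g(\alpha+\gamma)-g(\alpha-\gamma)\le2\rho$ for a single $\alpha\in[-1,1]$, because $w\cdot x$ ranges over $[-1,1]$ when $\|x\|=1$.

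Finally, for $S\subset\mathbb R$, let
$$\tilde C_\phi(t,\eta)=\eta\phi(t)+(1-\eta)\phi(-t),\qquad V_S(\eta)=\inf_{t\in S}\tilde C_\phi(t,\eta),\qquad\psi=\tilde C_\phi(\cdot,1-c).$$
We also write
$$Z=[M-\rho,\ \rho-M],\qquad T=(\rho-M,\ \rho+M].$$
Intervals with reversed endpoints are empty, and $\inf\emptyset=+\infty$.

### 2.2 Main results

We first explain why a new characterization is needed. Let $I=[g(-1)-G,\,g(1)+G]$. Two of the three conditions in [4, Theorem 2.7] are
$$V_{I\setminus[\underline m-\rho,\ \overline m+\rho]}>V_I\ \text{ on }[c,1-c],\qquad V_{[g(-1)-G,\ \underline m+\rho]}>V_I\ \text{ on }(1-c,1].\tag{2}$$

**Proposition 2.4.** *No loss $\phi$ satisfies (2).*

Pseudo-calibrated losses do exist under the assumptions of that theorem, for instance for $g=\mathrm{ReLU}$ and $\rho>\gamma$ (Corollary 2.7). The theorem is therefore false as stated. The difficulty lies at $\eta=1-c$, where prediction and rejection are both optimal and the surrogate must reproduce this tie.

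**Theorem 2.5** (Characterization of calibrated losses). *Let $\mathcal H$ be admissible. A margin-based loss $\phi$ is uniformly $\mathcal H$-calibrated if and only if $M\le\rho<K-M$ and the following three conditions hold:*
$$V_{[-L,L]\setminus Z}(\eta)>V_Z(\eta)\quad\text{for all }\eta\in(c,1-c),\tag{rejection}$$
$$\inf_{[-L,\,\rho+M]\setminus Z}\psi\ >\ \inf_Z\psi\ =\ \inf_{(\rho+M,\,K]}\psi,\tag{transition}$$
*and, for every $\eta_0\in(1-c,1]$,*
$$\inf_{\eta\in[\eta_0,1]}\ \inf_{x,y}\Big[V_{[-L_{-y}(x),\ \rho+A_y(x)]}(\eta)-V_{[-L_{-y}(x),\ L_y(x)]}(\eta)\Big]>0.\tag{classification}$$
*The same statement characterizes uniform pseudo-calibration, with $K$ replaced by $\hat K$ and with $A_y(x)$, $L_{\pm y}(x)$ replaced by their maxima over $x$.*

In the pseudo version for $\mathcal H_g$, the last condition is equivalent to the two classification conditions of [4], by continuity in $\eta$ (Lemma A.1). For non-increasing losses, only one value of $\eta$ has to be examined.

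**Theorem 2.6** (Non-increasing losses). *Let $\mathcal H$ be admissible and $\phi$ non-increasing. Then $\phi$ is uniformly $\mathcal H$-calibrated if and only if $M\le\rho<K-M$ and*
$$\inf_Z\psi=\inf_{(\rho+M,\,K]}\psi=\inf_{[-L,L]}\psi,\qquad \Gamma:=\inf_T\psi-\inf_{[-L,L]}\psi>0.\tag{3}$$
*In that case*
$$\Delta C_{\ell^\gamma_\rho}(f,x,\eta)\le\frac{c(1-c)}{\Gamma}\,\Delta C_\phi(f,x,\eta)\quad\text{for all }f,x,\eta,\tag{4}$$
*and no smaller constant is valid. The same holds for pseudo-calibration, with $\hat K$ in place of $K$.*

Without an adversary, a convex loss can be consistent for the reject option only if $\psi$ is minimized at the threshold $\rho$ [16]. Since $\rho\in T$, condition (3) requires the opposite.

To give an explicit loss, let $\theta$ be a non-increasing $C^\infty$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define the following smooth relative of the double ramp loss [10, 13]:
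$$\phi_{M,\nu}(t)=c\,\theta\Big(\frac{t-\rho-M}{\nu}\Big)+(1-c)\,\theta\Big(\frac{t+\rho-M}{\nu}\Big).\tag{5}$$

**Corollary 2.7** (Existence). *An admissible set has a uniformly calibrated margin-based loss if and only if $M\le\rho<K-M$. It has a continuous one if and only if $M<\rho<K-M$. In the latter case, for $0<\nu\le\min(\rho-M,\,K-M-\rho)$, the loss $\phi_{M,\nu}$ satisfies (4) with constant $1$. The same holds for pseudo-calibration, with $\hat K$ in place of $K$.*

For $\mathcal H_g$, the lower threshold on $\rho$ is thus the maximum of $\underline m$ and $-\overline m$. It can exceed their average, which is the threshold assumed in [4]. Here are two examples.

- For $\mathcal H_{\rm ReLU}$ with $\gamma\le1$ and $G>1+\gamma+\rho$, we have $M=\gamma$ and $K=\hat K=G$. A calibrated loss exists exactly when $\rho\ge\gamma$.
- Let $\mathcal F$ consist of the networks $\sum_{j\le n}u_j\mathrm{ReLU}(w_j\cdot x)$ with $\|u\|_1\le\Lambda$ and $\|w_j\|\le1$, where $0<\Lambda(1+\gamma)<G-\rho$. Then $M=\Lambda\gamma$ and $K=G$. A calibrated loss exists exactly when $\rho\ge\Lambda\gamma$.

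The next result removes the continuity assumption from [4, Theorem 2.10] and answers the question in [4, Section A.6].

**Corollary 2.8** (Excluded losses). *Let $\mathcal H$ be admissible. If $\phi(t)+\phi(-t)$ is quasi-concave, or if $\psi$ is quasi-convex, then $\phi$ is neither uniformly calibrated nor uniformly pseudo-calibrated. This excludes every convex loss. It also excludes the shifted double sigmoid loss of [4],*
$$\phi(t)=2c\,\sigma(t-\rho+\beta)+2(1-c)\,\sigma(t+\rho-\beta),\qquad\sigma(t)=(1+e^{\mu t})^{-1},$$
*for all values of its parameters.*

We now turn to consistency. Without rejection, continuous losses are known to be inconsistent on linear classifiers [1]. In the principal example of [4], even discontinuous margin-based losses fail.

**Proposition 2.9.** *If $\gamma<1$ and $G>1+\gamma+\rho$, no margin-based loss is $\mathcal H_{\rm ReLU}$-consistent.*

We therefore consider supremum-based losses on rich hypothesis sets. Let $\phi_1=\inf_{t\le\rho}\phi(t)$, $\phi_2=\inf_{t<-\rho}\phi(t)$ and
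$$\tilde\Gamma=\inf_{t\in\mathbb R}\Big[(1-c)\max(\phi(t),\phi_1)+c\max(\phi(-t),\phi_2)\Big]-\inf_{\mathbb R}\psi.\tag{6}$$
If $\phi$ is non-increasing, the first infimum is attained at $t=\rho$ and equals $(1-c)\phi_1+c\phi_2$. If $\phi$ is also continuous, then $\tilde\Gamma=\psi(\rho)-\inf_{\mathbb R}\psi$.

**Theorem 2.10** (Characterization of consistent losses). *Let $\phi:\mathbb R\to[0,\infty)$ be any Borel function and let $\mathcal H=\mathcal H_{\rm all}$. Then $\phi^\gamma$ is $\mathcal H$-consistent if and only if*
$$\inf_{[-\rho,\rho]}\psi=\inf_{(\rho,\infty)}\psi=\inf_{\mathbb R}\psi\qquad\text{and}\qquad\tilde\Gamma>0.\tag{7}$$
*In that case, for every $P$ and every $f\in\mathcal H$,*
$$R_{\ell^\gamma_\rho}(f)-R^\star_{\mathcal H,\ell^\gamma_\rho}\ \le\ \frac{c(1-c)}{\tilde\Gamma}\,\Big(R_{\phi^\gamma}(f)-R^\star_{\mathcal H,\phi^\gamma}\Big),\tag{8}$$
*and no smaller constant is valid. If $\phi$ is non-increasing, the whole statement holds for every $\mathcal H\subset\mathcal H_{\rm all}$ that contains all ReLU networks of arbitrary size, with biases.*

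For example, take $M=0$ and $0<\nu\le\rho$ in (5). Then $\psi\ge c$, $\psi(0)=\psi(\rho+\nu)=c$ and $\psi(\rho)=c+c(1-c)$. This smooth loss therefore satisfies (8) with constant $1$ for every budget $\gamma$.

The barrier $\tilde\Gamma$ is the counterpart of the quantity $\phi(0)-V_{\mathbb R}(\frac12)$ in [11, 7, 6]. The equality of the two minima is an additional requirement here. Without rejection, it follows from label symmetry.

## 3 Conclusion and open questions

We characterized the calibrated margin-based losses on admissible hypothesis sets, and the consistent supremum-based losses over all classifiers. Calibration of a non-increasing loss, and consistency of an arbitrary one, each imply a linear bound. In both cases the best constant is $c(1-c)$ divided by the height of a barrier.

The calibration theorems use the bias range in (1), so they do not cover homogeneous linear classifiers. The consistency theorem does not cover networks of bounded size. Proposition 2.9 suggests that restricted classes need distributional assumptions, and identifying the weakest such assumptions remains open.

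## A Appendix

Section A.1 collects notation and two lemmas. Sections A.2 to A.5 prove the calibration results, and Sections A.6 and A.7 prove the consistency results.

### A.1 Preliminary Notation and Lemmas

Write $[p,q]_\eta=\eta p+(1-\eta)q$ and $\chi(\eta)=\min(\eta,1-\eta,c)$. A *target pair* is an element of $\{0,c,1\}^2$ that is coordinatewise at least $(\lambda(t),\lambda(-t))$ for some $t$. As in [4], there are six:
$$(0,1),\quad(c,c),\quad(1,0),\qquad(c,1),\quad(1,c),\quad(1,1).$$
Every target pair $(r,s)$ satisfies $[r,s]_\eta\ge\chi(\eta)$. The last three satisfy
$$[r,s]_\eta\ge\chi(\eta)+c(1-c).\tag{9}$$
Indeed, $[c,1]_\eta-\chi(\eta)\ge\max(\eta c,(1-\eta)(1-c))\ge c(1-c)$. The other two cases follow by symmetry and monotonicity.

**Lemma A.1.** *For nonempty $S$, the function $V_S$ is continuous on $[0,1]$.*

*Proof.* It is finite and concave, hence continuous on $(0,1)$ and lower semicontinuous at the endpoints. As an infimum of continuous functions, it is also upper semicontinuous. ∎

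We treat both notions of calibration together. A *site* $E$ is a singleton $\{x\}$ in the case of calibration, and is $\mathcal X$ in the case of pseudo-calibration. In the latter case, $K$ is to be read as $\hat K$. At a given site, $A_y$ and $L_y$ denote the maxima of $A_y(x)$ and $L_y(x)$ over $E$. Put $J=[-\rho,\rho]$ and
$$I_y=[-L_{-y},L_y],\qquad Z_y=[A_y-\rho,\ \rho-A_{-y}],\qquad N_y=[-L_{-y},\ \rho+A_y].$$

An *action* is a pair $(f,x)\in\mathcal H\times E$. Relative to a label $y$, it has margin $t=yf(x)$ and target pair $(\ell^\gamma_\rho(f,x,y),\ell^\gamma_\rho(f,x,-y))$. We call it *correct* if this pair is $(0,1)$, and *rejecting* if it is $(c,c)$. If $\eta$ denotes the probability of $y$, its surrogate excess is $\tilde C_\phi(t,\eta)-V_{I_y}(\eta)$.

The next lemma extends the computation of score ranges in [1, 4].

**Lemma A.2.** *For a set of the form (1), $\rho+A_y<L_y$. The margins of all actions fill $I_y$, which contains $J$. Moreover:*

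1. *the margins of the non-rejecting actions fill $I_y\setminus Z_y$;*
2. *the margins of the actions that are not correct fill $N_y$;*
3. *the margins of the actions that are neither rejecting nor correct fill $N_y\setminus Z_y$.*

*Proof.* For fixed $h$ and $x$, the margins form the interval $yh(x)+[-G,G]$, which contains $J$. The union of these intervals is therefore $I_y$.

An action with margin outside $J$ is not rejecting. A margin $t\in J$ is attained with every $(h,x)$. Hence all actions with this margin are rejecting exactly when $t-A_y\ge-\rho$ and $t+A_{-y}\le\rho$. This proves 1.

An action with margin $t\le\rho$ is never correct, and one with $t>\rho+A_y$ always is. For $\rho\le t\le\rho+A_y$, choose $h,x,x'$ attaining $A_y$ and define $b$ by $yb=t-yh(x)$. Then
$$-G<\rho-yh(x)\le yb\le\rho-yh(x')<G.$$
So $f=h+b$ belongs to $\mathcal H$, has margin $t$, and satisfies $yf(x')\le\rho$. This proves 2. The strict inequality $yb<G$ at $t=\rho+A_y$ gives $\rho+A_y<L_y$.

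Item 3 follows because margins at most $\rho$ are never correct and margins above $\rho$ are never rejecting. ∎

In particular, correct actions exist for both labels. The minimal conditional target risk is therefore $\chi(\eta)$ at every site that has a rejecting action. If $M\le\rho$, every site has one, since $0\in Z_y$.

Since $Z_y\subset J\subset N_y\subset I_y$, taking unions over all sites and labels gives
$$\bigcup_{E,y}(I_y\setminus Z_y)=[-L,L]\setminus Z,\qquad\bigcup_{E,y}(N_y\setminus Z_y)=[-L,\rho+M]\setminus Z.\tag{10}$$

### A.2 Proof of Proposition 2.4

By Lemma A.1, the first inequality in (2) persists for some $\eta>1-c$. At that $\eta$, the infima over both sets in (2) exceed $V_I(\eta)$. But these two sets cover $I$, because $\overline m\le0\le\underline m$. This is a contradiction. ∎

### A.3 Proof of Theorem 2.5

**Necessity.** Suppose that $\phi$ is calibrated in the sense under consideration.

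*Step 1: $M\le\rho$.* Fix $\eta\in(c,1-c)$ and consider the sites that have a rejecting action. At these sites, every non-rejecting action has target excess at least $\min(\eta-c,\,1-\eta-c,\,c(1-c))>0$. By Lemma A.2, there is $\delta_\eta>0$ such that, at all these sites and for both labels,
$$V_{I_y\setminus Z_y}(\eta)\ge V_{I_y}(\eta)+\delta_\eta.$$
Thus $V_{I_y}(\eta)=V_{Z_y}(\eta)$. Since $Z_y\subset J\subset I_y$, we obtain
$$V_{I_y}(\eta)=V_J(\eta),\qquad V_{I_y\setminus Z_y}(\eta)\ge V_J(\eta)+\delta_\eta.\tag{11}$$
A score in $J$ whose value is sufficiently close to $V_J(\eta)$ therefore lies in $Z_1\cap Z_{-1}$. At the site containing the point of Definition 2.3, this intersection is $Z$. Hence $Z\ne\emptyset$, that is, $M\le\rho$. Consequently (11) holds at every site.

*Step 2: the rejection condition.* By (10) and (11), $V_{[-L,L]\setminus Z}(\eta)\ge V_J(\eta)+\delta_\eta$. This forces $V_Z(\eta)=V_J(\eta)$ and proves the condition. Letting $\eta\uparrow1-c$, Lemma A.1 also gives
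$$\inf_{I_y}\psi=\inf_Z\psi\quad\text{for every site and label.}\tag{12}$$

*Step 3: the classification condition.* Let $\eta\ge\eta_0>1-c$. An action that is not correct has conditional target risk at least $c$, hence excess at least $\eta_0-(1-c)$. Calibration and item 2 of Lemma A.2 give the condition.

*Step 4: the transition condition.* At $\eta=1-c$, an action that is neither rejecting nor correct has target excess at least $\min(1-2c,\,c(1-c))$. Calibration, item 3 of Lemma A.2, (10) and (12) give the strict inequality in the condition.

Now choose a site and a label with $L_y=K$. Step 3 gives $V_{I_y}=V_{(\rho,K]}$ on $(1-c,1]$. By Lemma A.1 and (12),
$$\inf_{(\rho,K]}\psi=\inf_Z\psi.$$
We have just shown that the infimum over $(\rho,\rho+M]$ is strictly larger. Hence $K>\rho+M$ and $\inf_{(\rho+M,K]}\psi=\inf_Z\psi$.

**Sufficiency.** Assume the conditions. Since $M\le\rho$, the minimal conditional target risk is $\chi$ at every site.

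If calibration fails, there are sites, actions and probabilities $\eta_n$ for which the surrogate excess tends to $0$ while the target excess stays at least $\epsilon>0$. Describe each action relative to the more probable label, so that $\eta_n\ge\frac12$, and let $t_n$ be its margin. Along a subsequence, $\eta_n\to\eta$ and the target pair is a fixed $(r,s)$. Then $[r,s]_\eta>\chi(\eta)$.

If $\eta>1-c$, the actions are not correct. Their margins lie in the corresponding sets $N_y$, which contradicts the classification condition.

If $\eta<1-c$, the actions are not rejecting, and we put $S=[-L,L]\setminus Z$. If $\eta=1-c$, they are neither rejecting nor correct, and we put $S=[-L,\rho+M]\setminus Z$. In both cases $t_n\in S$ by (10). Since $Z\subset I_y$, the surrogate excess is at least $V_S(\eta_n)-V_Z(\eta_n)$. This converges to $V_S(\eta)-V_Z(\eta)>0$, a contradiction. ∎

### A.4 Proof of Theorem 2.6

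Both linear bounds, (4) and (8), rest on the following lemma. The pairs $(p_0,q_0)$ and $(p_1,q_1)$ will be the surrogate losses at the two minima of $\psi$.

**Lemma A.3.** *Let $\kappa>0$. Suppose that $[p_0,q_0]_{1-c}=[p_1,q_1]_{1-c}=\psi^\star$ and $q_0\ge p_0\ge p_1+\kappa c$. Let $(p,q)\in\mathbb R^2$ and let $(r,s)$ be a target pair. Suppose that the following hold both for $(p,q,r,s)$ and for $(q,p,s,r)$:*

*(i) $[p,q]_{1-c}\ge\psi^\star$, and $[p,q]_{1-c}\ge\psi^\star+\kappa c(1-c)$ if $(r,s)=(c,1)$;*

*(ii) $p\ge p_1+\kappa c$ if $r=c$, and $p\ge q_0+\kappa(1-c)$ if $r=1$.*

*Let $W(\eta)$ be the minimum of $[p,q]_\eta$ and the four numbers $[p_i,q_i]_\eta$, $[q_i,p_i]_\eta$, $i=0,1$. Then*
$$[p,q]_\eta-W(\eta)\ge\kappa\big([r,s]_\eta-\chi(\eta)\big)\qquad\text{for all }\eta\in[0,1].$$

*Proof.* Let $D(\eta)=[p,q]_\eta-\kappa[r,s]_\eta$, which is affine, and let $D_0=\psi^\star-\kappa c$. We must show that $D\ge W-\kappa\chi$. This is immediate wherever $[r,s]_\eta=\chi(\eta)$.

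If $r<1$, then $(r,s)$ is $(0,1)$, $(c,c)$ or $(c,1)$, and (i) gives $D(1-c)\ge D_0$. If $r=1$, then (ii) gives $D(1)\ge q_0-\kappa c\ge D_0$. Symmetrically, $D(c)\ge D_0$ or $D(0)\ge D_0$. Since $D$ is affine, it follows that $D\ge D_0$ on $[c,1-c]$.

*Case $\eta\in[c,1-c]$.* We may assume $(r,s)\ne(c,c)$ and, by symmetry, $s=1$. Then (ii) gives $D(0)\ge q_0-\kappa c$. The inequality
$$D(\eta)\ge[p_0,q_0]_\eta-\kappa c$$
thus holds at $0$ and at $1-c$, hence between them.

*Case $\eta\ge1-c$.* We may assume $r\ne0$. Then (ii) and $q_0\ge p_1+\kappa c$ give $D(1)\ge p_1$. The inequality
$$D(\eta)\ge[p_1,q_1]_\eta-\kappa(1-\eta)$$
thus holds at $1-c$ and at $1$, hence between them.

The case $\eta\le c$ is symmetric. ∎

*Proof of Theorem 2.6.* Put $\psi^\star=\inf_{[-L,L]}\psi$.

**Necessity.** Apply Theorem 2.5. Letting $\eta\uparrow1-c$ in the rejection condition gives $\inf_Z\psi=\psi^\star$. The transition condition gives the rest of (3).

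**Sufficiency.** Assume (3) and let $\kappa=\Gamma/(c(1-c))$. Take $z_n\in Z$ and $w_n\in(\rho+M,K]$ along which $\psi\to\psi^\star$. Since $\phi\ge0$, the values $\phi(\pm z_n)$ and $\phi(\pm w_n)$ are bounded. Along a subsequence,
$$(\phi(z_n),\phi(-z_n))\to(p_0,q_0),\qquad(\phi(w_n),\phi(-w_n))\to(p_1,q_1).\tag{13}$$
The inequality $\psi(-z_n)\ge\psi^\star$ yields $[q_0,p_0]_{1-c}\ge[p_0,q_0]_{1-c}$. As $c<\frac12$, this means $q_0\ge p_0$.

For $a\in T$ we have $z_n\le a\le w_n$. Monotonicity gives
$$\psi(a)-\psi(w_n)\le(1-c)(\phi(a)-\phi(w_n)),\qquad\psi(a)-\psi(z_n)\le c\,(\phi(-a)-\phi(-z_n)).$$
In the limit, $\phi(a)\ge p_1+\kappa c$ and $\phi(-a)\ge q_0+\kappa(1-c)$. By monotonicity again,
$$\phi\ge p_1+\kappa c\ \text{ on }(-\infty,\rho+M],\qquad\phi\ge q_0+\kappa(1-c)\ \text{ on }(-\infty,M-\rho).\tag{14}$$
In particular, $p_0\ge p_1+\kappa c$.

Given $f$ and $x$, let $t=f(x)$ and
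$$(p,q)=(\phi(t),\phi(-t)),\qquad(r,s)=(\lambda(t-M),\lambda(-t-M)).$$
The pair $(r,s)$ equals $(c,c)$ for $t\in Z$, $(c,1)$ for $t\in T$, and $(0,1)$ for $t>\rho+M$. Replacing $t$ by $-t$ exchanges its coordinates. So (i) follows from the definitions of $\psi^\star$ and $\Gamma$, and (ii) follows from (14).

The adversary changes the score by at most $M$, so the target excess is at most $[r,s]_\eta-\chi(\eta)$. The scores $\pm z_n$ and $\pm w_n$ lie in $[-K,K]$ and are available at every site. Hence the surrogate excess is at least $[p,q]_\eta-W(\eta)$. Lemma A.3 proves (4), and (4) implies calibration.

**Optimality.** By (10), each $t\in T$ is the margin of an action that is neither rejecting nor correct. Since $t>0$, its target pair is not $(1,0)$. At $\eta=1-c$, its target excess is at least $c(1-c)$ by (9), and its surrogate excess is $\psi(t)-\psi^\star$. The infimum of the latter over $T$ is $\Gamma$. ∎

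### A.5 Proofs of Corollaries 2.7 and 2.8

*Proof of Corollary 2.7.* Theorem 2.5 shows that $M\le\rho<K-M$ is necessary. Conversely, assume these inequalities and take $\phi=\lambda(\cdot-M)$. Then
$$\psi\ge c,\qquad\psi(0)=\psi(K)=c,\qquad\psi=c+c(1-c)\ \text{ on }T.\tag{15}$$
So Theorem 2.6 applies with $\Gamma=c(1-c)$.

If $M=\rho$, then $Z=\{0\}$ lies in the closure of $T$, and no continuous loss satisfies the transition condition. If $M<\rho$, then $\phi_{M,\nu}\ge\lambda(\cdot-M)$, with equality on
$$(-\infty,M-\rho)\cup[0,\rho+M]\cup[K,\infty).$$
This set contains $0$, $\pm K$ and $\pm T$. Hence (15) also holds for $\phi_{M,\nu}$. ∎

*Proof of Corollary 2.8.* Suppose that the conditions of Theorem 2.5 hold.

If the even function $\tilde C_\phi(\cdot,\frac12)$ is quasi-concave, its minimum on $[-L,L]$ is attained at $L\notin Z$. This contradicts the rejection condition.

If $\psi$ is quasi-convex, then $\psi(\rho+M)\le\max(\psi(z),\psi(w))$ for all $z\in Z$ and $w\in(\rho+M,K]$. Taking infima contradicts the transition condition.

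A convex $\phi$ has a convex $\psi$. For the shifted double sigmoid, the identity $\sigma(t)+\sigma(-t)=1$ gives
$$\psi(t)=2c+2(1-2c)\,\sigma(t+\rho-\beta).$$
This function is monotone, hence quasi-convex. ∎

### A.6 Proof of Proposition 2.9

Suppose that $\phi$ is consistent. Fix a unit vector $e$, and let
$$\tau=\min(\gamma,1-\gamma),\qquad x_0=-e,\qquad x_1=(\gamma+\tau)e,\qquad m=\inf_{f\in\mathcal H_{\rm ReLU}}\phi(-f(x_0)).$$
We have $A_{-1}(x_0)=\gamma$. By Lemma A.2, every attainable margin $t\le\rho+\gamma$ at $(x_0,-1)$ is attained by a hypothesis with target loss at least $c$. Target loss $0$ is also attainable. Consistency for the point mass at $(x_0,-1)$ therefore gives $\delta>0$ such that $\phi(t)\ge m+\delta$ for all these $t$.

Choose $f_0$ with $\phi(-f_0(x_0))<m+\delta/2$, and then $\epsilon\in(0,1)$ with $\epsilon\,\phi(f_0(x_1))<(1-\epsilon)\delta/4$. Let $P$ give mass $1-\epsilon$ to $(x_0,-1)$ and mass $\epsilon$ to $(x_1,1)$. Comparison with $f_0$ shows that every minimizing sequence of $R_\phi$ eventually satisfies $f(x_0)<-\rho-\gamma$.

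Such an $f$ has bias $b<-\rho-\gamma$, so $f(\tau e)\le\tau+b<-\rho$. Since $\tau e\in B_2(x_1,\gamma)$, its target risk is at least $\epsilon$. But the hypothesis $\mathrm{ReLU}(e\cdot x)-\rho-\tau$ has target risk $c\epsilon$. This contradicts consistency. ∎

### A.7 Proof of Theorem 2.10

Write $V=V_{\mathbb R}$ and $\psi^\star=V(1-c)$. Following [7, 6], we compare the two risks along a nearly optimal attack. Let $\Pi$ be the set of laws of triples $(x,y,z)$ with $(x,y)\sim P$ and $\|z-x\|\le\gamma$. It is convex and weakly compact. For $\pi\in\Pi$, put $\eta_\pi(z)=\pi(y=1\mid z)$.

The next lemma is a form of the minimax theorem of [8], which builds on [12]. Approximation by continuous predictors through level sets appears in [9]. We include a proof because our loss need not be monotone or continuous.

**Lemma A.4.** *For every $\epsilon>0$ there are $\pi\in\Pi$ and $f\in\mathcal H_{\rm all}$ such that*
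$$R_{\phi^\gamma}(f)\le\mathbb E_\pi V(\eta_\pi(z))+4\epsilon.$$
*If $\phi$ is non-increasing, $f$ can be taken to be a ReLU network.*

*Proof. Step 1: finitely many scores.* By Lemma A.1 and compactness of $[0,1]$, some finite set $S$ satisfies $V_S\le V+\epsilon$. Discard elements of $S$ one at a time as long as $V_S$ is unchanged. Each remaining score is then the unique minimizer over $S$ for some $\eta\in(0,1)$.

We can therefore number the scores $t_1,\dots,t_k$ so that $\alpha_i=\phi(t_i)$ is strictly decreasing and $\beta_i=\phi(-t_i)$ is strictly increasing. The polygonal line through the points $(\alpha_i,\beta_i)$ is the lower boundary of their convex hull $Q$. Let $\alpha(\cdot)$ and $\beta(\cdot)$ be the piecewise linear interpolants of the two sequences on $[1,k]$.

*Step 2: minimax.* For a continuous map $u=(u_1,u_{-1}):\mathcal X'\to Q$, let $F(u,\pi)=\mathbb E_\pi u_y(z)$. Sion's theorem [14] permits exchanging infimum and supremum for a separately continuous, separately affine function on a product of convex sets, one of which is compact. Hence
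$$\inf_u\max_\pi F=\max_\pi\inf_uF.$$

For fixed $u$, choosing a maximizer measurably in each ball gives
$$\max_\pi F=\mathbb E_P\max_{z\in B_2(x,\gamma)}u_y(z).$$
For fixed $\pi$, continuous $Q$-valued maps are $L^1$-dense among Borel ones: approximate by a continuous map to $\mathbb R^2$ and project onto $Q$. So $\inf_uF=\mathbb E_\pi V_S(\eta_\pi(z))$. Consequently, there are $u$ and $\pi$ with
$$\mathbb E_P\max_{z\in B_2(x,\gamma)}u_y(z)\le\mathbb E_\pi V(\eta_\pi(z))+2\epsilon.$$

The continuous function $\xi=\alpha^{-1}\circ u_1$ satisfies $\alpha(\xi)=u_1$ and $\beta(\xi)\le u_{-1}$. Replace $\xi$ by a uniformly close ReLU network, clipped to $[1,k]$. Write $\underline\xi(x)$ and $\overline\xi(x)$ for its minimum and maximum on $B_2(x,\gamma)$. Since $\alpha$ and $\beta$ are Lipschitz, we can arrange that
$$\mathbb E_P\big[\mathbb 1_{y=1}\,\alpha(\underline\xi(x))+\mathbb 1_{y=-1}\,\beta(\overline\xi(x))\big]\le\mathbb E_\pi V(\eta_\pi(z))+3\epsilon.\tag{16}$$

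*Step 3: rounding.* For $\tau\in[0,1)$, let $f_\tau(z)=t_{\lfloor\xi(z)+\tau\rfloor}$. Then
$$\phi^\gamma(f_\tau,x,1)=\alpha_{\lfloor\underline\xi(x)+\tau\rfloor},\qquad\phi^\gamma(f_\tau,x,-1)=\beta_{\lfloor\overline\xi(x)+\tau\rfloor}.$$
The average of $R_{\phi^\gamma}(f_\tau)$ over uniform $\tau$ is thus the left side of (16). Hence $R_{\phi^\gamma}(f_\tau)$ is at most the right side for a set of $\tau$ of positive measure. This proves the first assertion.

*Step 4: networks.* If $\phi$ is non-increasing, then $t_1<\dots<t_k$. Choose $\tau$ as in Step 3 such that $\underline\xi(x)+\tau$ and $\overline\xi(x)+\tau$ are almost surely not integers. This excludes only countably many values of $\tau$.

Let $h_n:[1,k+1)\to[t_1,t_k]$ be continuous, piecewise linear and non-decreasing, with $h_n(a)=t_{\lfloor a\rfloor}$ whenever $a$ is at distance at least $1/n$ from the integers. Then $h_n(\xi+\tau)$ is a ReLU network. Its losses at $(x,1)$ and $(x,-1)$ are
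$$\phi\big(h_n(\underline\xi(x)+\tau)\big)\qquad\text{and}\qquad\phi\big(-h_n(\overline\xi(x)+\tau)\big).$$
They are uniformly bounded, and almost surely equal to those of $f_\tau$ for large $n$. Bounded convergence completes the proof. ∎

*Proof of Theorem 2.10.*

**Sufficiency.** Assume (7) and let $\kappa=\tilde\Gamma/(c(1-c))$. Take $z_n\in[-\rho,\rho]$ and $w_n>\rho$ along which $\psi\to\psi^\star$. Define $(p_0,q_0)$ and $(p_1,q_1)$ by (13). As there, $q_0\ge p_0$.

We have $\phi(z_n)\ge\phi_1$ and $\phi(-w_n)\ge\phi_2$. Substituting $t=w_n$ and $t=z_n$ in (6) and passing to the limit gives
$$\tilde\Gamma\le(1-c)(\phi_1-p_1)_+,\qquad\tilde\Gamma\le c\,(\phi_2-q_0)_+.$$
Since $\tilde\Gamma>0$, it follows that
$$p_0\ge\phi_1\ge p_1+\kappa c,\qquad\phi_2\ge q_0+\kappa(1-c).\tag{17}$$

Let $f$ be any classifier, and let $x_+,x_-$ be two inputs whose balls share a point $z$. Put
$$t=f(z),\qquad r=\ell_\rho^\gamma(f,x_+,1),\qquad s=\ell_\rho^\gamma(f,x_-,-1).$$
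Then $(r,s)$ is a target pair. Since $\lambda$ takes finitely many values, $f$ takes a value $u$ on the first ball with $\lambda(u)=r$, and a value $v$ on the second with $\lambda(-v)=s$. Let
$$p=\max(\phi(t),\phi(u)),\qquad q=\max(\phi(-t),\phi(-v)).$$
If $r=c$, then $p\ge\phi_1$. If $r=1$, then $p\ge\phi_2$. The same holds for $s$ and $q$. So hypothesis (i) of Lemma A.3 follows from $\psi\ge\psi^\star$ and (6), and hypothesis (ii) follows from (17).

We have $W\ge V$, $p\le\phi^\gamma(f,x_+,1)$ and $q\le\phi^\gamma(f,x_-,-1)$. With the convention $0\cdot\infty=0$, Lemma A.3 gives, for every $\eta$,
$$\big[\phi^\gamma(f,x_+,1),\ \phi^\gamma(f,x_-,-1)\big]_\eta-V(\eta)\ \ge\ \kappa\big([r,s]_\eta-\chi(\eta)\big)\ \ge\ 0.\tag{18}$$

Now take $\pi$ from Lemma A.4. In both settings of the theorem,
$$\mathbb E_\pi V(\eta_\pi(z))\ge R^\star_{\mathcal H,\phi^\gamma}-4\epsilon.$$
Draw $z$ from its law under $\pi$. Then draw $x_+$ and $x_-$ from the conditional laws of $x$ given $(z,y=1)$ and $(z,y=-1)$. If one label has conditional probability zero, set its point equal to the other point. Almost surely, $z$ lies in both balls. For both losses $\ell\in\{\phi^\gamma,\ell_\rho^\gamma\}$,
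$$R_\ell(f)=\mathbb E\,\big[\ell(f,x_+,1),\ \ell(f,x_-,-1)\big]_{\eta_\pi(z)}.$$

Integrate (18) with $\eta=\eta_\pi(z)$. The second inequality holds for every $f$, so $R^\star_{\mathcal H,\ell^\gamma_\rho}\ge\mathbb E_\pi\chi(\eta_\pi(z))$. The first inequality then yields
$$R_{\phi^\gamma}(f)-R^\star_{\mathcal H,\phi^\gamma}+4\epsilon\ \ge\ \kappa\big(R_{\ell^\gamma_\rho}(f)-R^\star_{\mathcal H,\ell^\gamma_\rho}\big).$$
Letting $\epsilon\to0$ proves (8), and hence consistency.

**Necessity of equal minima.** Suppose that $\phi^\gamma$ is consistent. Concentrate $P$ on one input, with $P(y=1)=\eta$. Since $\mathcal H$ contains the constants, the optimal surrogate and target risks are $V(\eta)$ and $\chi(\eta)$.

Apply consistency to a minimizing sequence of constants. This gives $V_{[-\rho,\rho]}=V$ on $(c,1-c)$ and $V_{(\rho,\infty)}=V$ on $(1-c,1]$. By Lemma A.1, both equalities hold at $1-c$. These are the equalities in (7).

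**Necessity of the barrier, and optimality.** By (6), $\tilde\Gamma\ge0$. It suffices to find one distribution and a sequence of classifiers whose target excess is at least $c(1-c)$ and whose surrogate excess tends to $\tilde\Gamma$. This excludes consistency when $\tilde\Gamma=0$. When $\tilde\Gamma>0$, it excludes any smaller constant in (8).

For $\mathcal H_{\rm all}$, take distinct $x_+,x_-\in\mathcal X$ at distance less than $\gamma$. Give mass $1-c$ to $(x_+,1)$ and mass $c$ to $(x_-,-1)$. The balls intersect, so the optimal risks are $\psi^\star$ and $c$.

Fix $t\in\mathbb R$ and $u\le\rho<v$. Let $f$ equal $u$ at one point lying only in the first ball, $v$ at one point lying only in the second, and $t$ elsewhere. Its target risk is at least $c(1-c)+c$. Its surrogate risk is
$$(1-c)\max(\phi(t),\phi(u))+c\max(\phi(-t),\phi(-v)),$$
and the infimum of this expression over $t,u,v$ is $\psi^\star+\tilde\Gamma$.

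For non-increasing $\phi$ and a class containing the ReLU networks, take instead $x_+=x_-$. Let $f_n$ be affine with range $[\rho,\rho+1/n]$ on the ball. Its target excess is $c(1-c)$. Its surrogate risk is $(1-c)\phi(\rho)+c\,\phi(-\rho-1/n)$, which tends to $(1-c)\phi_1+c\phi_2=\psi^\star+\tilde\Gamma$. ∎
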